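\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm}
\usepackage[square]{natbib}
\usepackage{tikz}
\tikzset{vertex/.style={circle,fill=black!25,minimum size=20pt,inner sep=0pt},
         arc/.style={thick,->}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Equilibria of Interdependent Scheduling Games\\ with Uniform Rewards by Topological Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an interdependent scheduling game, every player deploys her services one per time step, and a service earns reward once it and its prerequisites are in place. The dependencies are acyclic and may run between players. Abeliuk et al.\ (2016) proved that if all services carry the same reward, then a pure Nash equilibrium exists and can be found in polynomial time. We give a short proof of this theorem that needs no lemmas and no exchange arguments. It suffices to sort the services topologically in rounds, allowing each player at most $t$ services in total by the end of round $t$. The algorithm runs in linear time, and with uniform rewards no player can gain by deviating from its output, even in a single time step.
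\end{abstract}

\section{Introduction}

After a storm, the operators of a city's utilities each decide in which order to make their repairs. What a repair is worth depends on the other operators: a mended water main serves nobody while its pump has no power. \citet{isg} introduced \emph{interdependent scheduling games} (ISGs) to study such situations. A basic question is whether there is a joint plan that every operator is willing to follow, that is, a pure Nash equilibrium.

For general rewards, \citeauthor{isg} show that there may be none. Their main positive result, Theorem~7 of their paper, is that with uniform rewards an equilibrium always exists and is computable in polynomial time. They also rule out two natural routes to this result. Even with uniform rewards, a sequence of best responses may cycle, and a schedule of maximum welfare may fail to be an equilibrium.

\medskip\noindent\textbf{Contributions.}\;
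We give a simpler proof of their theorem, covering both existence and computation for any number of players (Theorem~\ref{thm:main}). The idea is to count reward per time step instead of per service. We build a schedule in which, at each time $t$, every player is in one of two situations. Either she has $t$ active services, which is the most possible, or all her inactive services are held up by other players. In neither situation can she do better at time $t$. A topological sort in rounds has this property directly by its stopping rule.

The proof also gives a linear running time, and it shows that the equilibrium survives discounting (Corollary~\ref{cor:monotone}). Although we do not need it for the equilibrium, the same reasoning recovers the result of \citeauthor{isg} on computing best responses for uniform rewards (Theorem~\ref{thm:br}).

\section{Related Work}

The only earlier proof of the theorem that we know of is that of \citet{isg}, given in full in the appendix of their arXiv version. It has three layers. An exchange argument shows that some best response respects the player's internal dependencies (their Lemma~1). A second exchange argument, with three cases, shows that a greedy rule yields a best response (their Theorem~1). Finally, the equilibrium is built by maintaining a lower bound on the activation time of every service and repeatedly scheduling a service of least bound together with its missing prerequisites. Several invariants of these bounds are carried through an induction and related to the greedy rule.

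We keep their idea of greedily growing a set of scheduled services that is closed under prerequisites. What is new is the selection rule, which only counts how many services each player has scheduled, and the comparison with a deviation one time step at a time. These remove both exchange arguments, the lower bounds, and their invariants.

The tools we use are classical. Our algorithm is the topological sort of \citet{kahn} with a restriction on which vertex may come next. The observation that a greedy schedule leaves a processor either busy or blocked by precedence constraints is familiar from the analysis of list scheduling by \citet{graham}. List scheduling also yields equilibria in some games of a different kind, where the players are jobs that choose machines; see, e.g., \citet{bt}. For other models of decentralized infrastructure restoration, see \citet{sharkey} and \citet{smith}.

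\section{The Model}

We use the model of \citet{isg}. An ISG has $k$ players, and player $i$ owns a set $T_i$ of $q$ \emph{services}. These sets are disjoint, and $T$ is their union. The dependencies form a transitive acyclic directed graph $G=(T,E)$. If $(u,v)\in E$, we call $u$ a \emph{prerequisite} of $v$. Each service $v$ has a \emph{reward} $r(v)\ge 0$, and rewards are \emph{uniform} if they all equal $1$.

Player $i$ chooses a bijection $\pi_i\colon T_i\to\{1,\dots,q\}$, and $\pi=(\pi_1,\dots,\pi_k)$ is a \emph{schedule}. A service $v\in T_i$ is \emph{deployed} at time $\pi(v):=\pi_i(v)$. Every bijection is allowed, so a service may be deployed before its prerequisites. A service is \emph{active} at time $t$ if it and all its prerequisites are deployed at times at most $t$. Let $R_i^t(\pi)$ be the total reward of the services in $T_i$ that are active at time $t$. The \emph{utility} of player $i$ is
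\[
R_i(\pi)=\sum_{t=1}^q R_i^t(\pi).
\]
With uniform rewards we always have $R_i^t(\pi)\le t$, since player $i$ has deployed only $t$ services by time $t$.

We write $(\pi_{-i},\pi_i')$ for the schedule obtained from $\pi$ by replacing $\pi_i$ with $\pi_i'$. The bijection $\pi_i$ is a \emph{best response} to $\pi_{-i}$ if $R_i(\pi_{-i},\pi_i')\le R_i(\pi)$ for all $\pi_i'$. The schedule $\pi$ is a \emph{pure Nash equilibrium} (PNE) if this holds for every player.

\begin{example}\label{ex}
Below are two schedules for a game with uniform rewards. Each row shows one player's services in order of deployment. Edges implied by transitivity are not drawn.
\begin{center}
\begin{tikzpicture}[x=1.3cm,y=1.3cm]
\node at (0.2,1) {$\pi_1$:};
\node at (0.2,0) {$\pi_2$:};
\node[vertex] (a) at (1,1) {$a$};
\node[vertex] (b) at (2,1) {$b$};
\node[vertex] (c) at (3,1) {$c$};
\node[vertex] (x) at (1,0) {$x$};
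\node[vertex] (y) at (2,0) {$y$};
\node[vertex] (z) at (3,0) {$z$};
\draw[arc] (a)--(b); \draw[arc] (b)--(c);
\draw[arc] (c)--(y); \draw[arc] (c)--(z);

\node at (5.2,1) {$\pi_1$:};
\node at (5.2,0) {$\pi_2'$:};
\node[vertex] (a2) at (6,1) {$a$};
\node[vertex] (b2) at (7,1) {$b$};
\node[vertex] (c2) at (8,1) {$c$};
\node[vertex] (y2) at (6,0) {$y$};
\node[vertex] (z2) at (7,0) {$z$};
\node[vertex] (x2) at (8,0) {$x$};
\draw[arc] (a2)--(b2); \draw[arc] (b2)--(c2);
\draw[arc] (c2)--(y2); \draw[arc] (c2)--(z2);
\end{tikzpicture}
\end{center}
Player 1 earns $1+2+3=6$ in both. Player 2 earns $1+1+3=5$ on the left and $0+0+3=3$ on the right. So the right schedule is not a PNE, although both players follow the topological order $a,b,c,y,z,x$.
\end{example}

\section{Nash Equilibria}

The topological order in Example~\ref{ex} fails because it lets Player 1 run ahead while Player 2 still has the service $x$ available. Preventing this is all that is needed.

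\begin{theorem}\label{thm:main}
Every ISG with uniform rewards has a PNE $\pi$ that can be computed in time $O(|T|+|E|)$. Moreover, for every player $i$, deviation $\pi_i'$ and time $t$,
\begin{equation}\label{eq:step}
R_i^t(\pi_{-i},\pi_i')\le R_i^t(\pi).
\end{equation}
\end{theorem}

\begin{proof}
Each player builds a list of her own services, initially empty. Call a service \emph{ready} if it is unlisted and all its prerequisites are listed. At every moment,
\begin{equation}
\text{every unlisted service is ready or has a ready prerequisite.}\tag{$*$}
\end{equation}
Indeed, stepping repeatedly to an unlisted prerequisite ends at a ready service by acyclicity, and transitivity then gives $(*)$. For $t=1,\dots,q$, carry out the following, making all choices arbitrarily.

\begin{center}
\fbox{\parbox{0.85\linewidth}{\textbf{Round $t$.} While some player with fewer than $t$ entries on her list owns a ready service, append that service to her list.}}
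\end{center}

By $(*)$, round $q$ cannot stop while a service is unlisted. So we obtain a schedule $\pi$ by letting $\pi(v)$ be the position of $v$ on its owner's list.

To prove \eqref{eq:step}, consider the lists at the end of round $t$. No list has more than $t$ entries, and all prerequisites of listed services are listed. Hence every listed service is active at time $t$ under $\pi$. Since the round has stopped, the owner of any ready service already has $t$ entries, so $\pi$ deploys that service after time $t$. There are two cases.
\begin{enumerate}
\item \emph{Player $i$ has $t$ entries.} Then $R_i^t(\pi)=t$, which no schedule exceeds.
\item \emph{Player $i$ has fewer than $t$ entries.} Then all ready services belong to other players, so they are deployed after time $t$ whatever player $i$ does. By $(*)$, only listed services can be active at time $t$ under $(\pi_{-i},\pi_i')$, and these are already active under $\pi$.
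\end{enumerate}
This proves \eqref{eq:step}, and summing over $t$ shows that $\pi$ is a PNE.

The algorithm appends $|T|$ services in $q$ rounds, so it runs in polynomial time. For linear time, maintain each service's number of unlisted prerequisites, each player's stack of ready services, and a doubly linked list of the players who may currently append. Appending a service costs $O(1)$ plus $O(1)$ per outgoing edge, and starting a round costs $O(k)$. As $kq=|T|$, the total is $O(|T|+|E|)$.
\end{proof}

In Example~\ref{ex}, round 1 lists $a$ and $x$. Round 2 lists only $b$, which leaves Player 1 in the first case and Player 2 in the second. Round 3 lists $c$, then $y$ and $z$. Up to the order of $y$ and $z$, the result is the schedule on the left.

Because \eqref{eq:step} holds for each time step separately, it does not matter how the players weigh the time steps against each other.

\begin{corollary}\label{cor:monotone}
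The schedule of Theorem~\ref{thm:main} remains a PNE if the utility of each player $i$ is replaced by $f_i(n_i^1,\dots,n_i^q)$, where $n_i^t$ is the number of her services active at time $t$ and $f_i$ is non-decreasing in each argument.
\end{corollary}

\begin{proof}
By \eqref{eq:step}, no deviation of player $i$ increases any argument of $f_i$.
\end{proof}

For example, each player may have her own discount factor and her own reward per service, as long as that reward is the same for all her services.

\section{Best Responses}

The same two cases give a short proof of Theorem~1 of \citet{isg}. The algorithm below is a variant of their greedy rule.

\begin{theorem}\label{thm:br}
Given an ISG with uniform rewards, a player $i$ and $\pi_{-i}$, one can compute in polynomial time a bijection $\pi_i$ that maximizes $R_i^t(\pi_{-i},\pi_i)$ for all $t$ simultaneously. In particular, $\pi_i$ is a best response.
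\end{theorem}

\begin{proof}
Now only player $i$ builds a list. Call an unlisted service in $T_i$ \emph{$t$-ready} if its prerequisites in $T_i$ are listed and its other prerequisites are deployed by time $t$ under $\pi_{-i}$. In round $t=1,\dots,q$, append $t$-ready services until there are none or the list has $t$ entries. In round $q$ the condition on the other players always holds, so by acyclicity all of $T_i$ gets listed. Let $\pi_i$ follow the list. This takes polynomial time.

Consider the list at the end of round $t$. All its entries are active at time $t$ under $(\pi_{-i},\pi_i)$. If there are $t$ of them, we are done. Otherwise no service is $t$-ready. Suppose that some deviation makes an unlisted service of $T_i$ active at time $t$. By acyclicity, choose such a service $v$ that has no other such service as a prerequisite. By transitivity, all prerequisites of $v$ are active at time $t$ under the deviation. So those in $T_i$ are listed and the others are deployed by time $t$. Thus $v$ is $t$-ready, a contradiction.
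\end{proof}

\section{Conclusions}

For ISGs with uniform rewards, a topological sort in rounds finds a pure Nash equilibrium in linear time. Uniformity enters the proof of Theorem~\ref{thm:main} only in the first case, where any $t$ active services of a player are worth the same. Some restriction on rewards is necessary, since \citet[Theorem~11]{isg} give a two-player game with general rewards and no PNE. It would be interesting to know for which other rewards a suitable choice among the ready services still produces an equilibrium.

\end{document}
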